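\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Iso}{\mathcal{I}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{On the isometry bias of non-linear activations:\\
a short proof by prediction errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Joudaki, Daneshmand and Bach that the
mean-field Gram matrix of a multilayer perceptron with layer normalization
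approaches the identity exponentially fast in depth. We give a short,
self-contained proof. The determinant of a Gram matrix is a product of prediction
errors, one for each sample, and a single conditional expectation shows how much
each error grows across a layer. No eigenvalue estimate or matrix inequality is
needed. The resulting bound has the original rate, holds at every depth, and is
smaller than the original by a factor of at least $4n^2$ for a batch of $n$ inputs.
\end{abstract}

\section{Introduction}

Whether a deep network keeps its inputs apart at initialization can be read from
the Gram matrix of their representations. Joudaki, Daneshmand and Bach~\cite{JDB}
measure this by the \emph{isometry} $\Iso(G)\in[0,1]$, a normalized determinant
that equals $1$ exactly for positive multiples of the identity. Their main theorem
\cite[Section~5.2]{JDB} concerns the mean-field Gram matrices $G_*^\ell$ of $n$
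inputs in a multilayer perceptron (MLP) with layer normalization. It states that
if $G_*^0$ is non-degenerate, then
\begin{equation}\label{eq:original}
-\log\Iso(G_*^\ell)\le
\exp\bigl(-\ell\log\beta_\sigma-n\log\Iso(G_*^0)+\log(4n)\bigr)
=\frac{4n\,\Iso(G_*^0)^{-n}}{\beta_\sigma^{\ell}}
\end{equation}
for $\ell\gtrsim\beta_\sigma^{-1}(-n\log\Iso(G_*^0)+\log(4n))$. The rate
$\beta_\sigma\in[1,2]$ is determined by the Hermite expansion of the activation
$\sigma$.

Both sides of~\eqref{eq:original} are functions of determinants, but the original
proof follows the largest off-diagonal entry. It must therefore pass from the
determinant to the entries at the input, and back again at layer $\ell$. The
second passage works only close to the identity, which is the reason for the
condition on $\ell$.

\paragraph{Contributions.}
We follow the Gram--Schmidt factors of the determinant, so that neither passage is
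needed. The $i$-th factor is the error made in predicting sample $i$ linearly from
the earlier samples. The proof rests on one observation: a linear function of the
earlier \emph{activations} is a function of the earlier \emph{pre-activations}, so
it cannot predict better than the conditional expectation, which is explicit for
Gaussians. This gives~\eqref{eq:original} for all $\ell\ge0$, with $1/n$ in place
of $4n$. It also shows that isometry is monotone in depth and that the inputs need
not be normalized.

\section{Related works}

The proof in~\cite[Appendix~A]{JDB} writes a layer as an entrywise map, using the
dual activation of Daniely, Frostig and Singer~\cite{DFS}. It then shows that the
potential $\max_{i\ne j}|G_{ij}|/(1-|G_{ij}|)$ contracts by $\beta_\sigma$. A
volume estimate bounds the initial potential. Gershgorin's theorem and a local
estimate of the logarithm turn the final potential into a bound on isometry.
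Joudaki and Hofmann~\cite{JH} extend the pairwise analysis to uncentered
activations, and observe that quadratic activations are the worst case for
positive correlations. We take the transform $r\mapsto r/(1-r)$ from~\cite{JDB}.
The scalar inequality that ends our proof is also theirs, and we rederive it in
two lines from the quadratic case.

Earlier, Agarwal, Awasthi and Kale~\cite{AAK} proved exponential convergence of
the entries, the smallest eigenvalue and the condition number for the same
dynamics. With $\mu=\beta_\sigma-1$, their stated factors per layer are $1-\mu/2$
and $(1+\mu/2)^{-1}$, both larger than $\beta_\sigma^{-1}$ when $0<\mu<1$. One can
recover the rate $\beta_\sigma$ by combining their eigenvalue approach with the
scalar inequality of~\cite{JDB}. That route uses the entrywise formula, the Schur
product theorem, and a comparison of the smallest eigenvalue with the determinant.
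The proof below uses none of these. In related settings, Guo and Zhang~\cite{GZ}
study extreme eigenvalues under coordinatewise transformations of a Gaussian
vector, and Celli~\cite{Celli} bounds the determinant of an infinite-width
covariance from below in order to prove central limit theorems.

Our tools are classical. Bounding a determinant one Gram--Schmidt factor at a time
is a standard approach to Oppenheim-type inequalities for Hadamard products; see
Yamada~\cite{Yamada}. The conditional expectation of a Hermite polynomial is a
form of Mehler's formula~\cite{Mehler}. Granger and Newbold~\cite{GN} used it to
show that a non-linear transformation of a Gaussian time series is harder to
forecast than the series itself. What we add is the use of these prediction errors
as a potential for the Gram dynamics.

\section{Preliminaries}

\paragraph{Notation.}
A \emph{correlation matrix} is a positive semi-definite matrix with unit diagonal.
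It is \emph{non-degenerate} if its determinant is positive. For $h\in\R^n$ we write
$h_{<i}=(h_1,\dots,h_{i-1})$. We regard square-integrable random variables as
vectors with inner product $\E[XY]$.

\paragraph{Hermite expansion.}
The normalized Hermite polynomials are given by
\begin{equation}\label{eq:generating}
e^{tx-t^2/2}=\sum_{k\ge0}\frac{t^k}{\sqrt{k!}}\,\He_k(x),
\end{equation}
and form an orthonormal basis of $L^2(N(0,1))$. Throughout,
$\sigma=\sum_{k\ge0}c_k\He_k$ is any non-constant element of this space. Its
\emph{isometry strength}~\cite{JDB} is
$\beta_\sigma:=2-c_1^2/\sum_{k\ge1}c_k^2$. Centering $\sigma$ and scaling it to
unit variance gives
\begin{equation}\label{eq:psi}
\psi:=\frac{\sigma-c_0}{(\sum_{k\ge1}c_k^2)^{1/2}}=\sum_{k\ge1}b_k\He_k,
\qquad b_1^2=1-\mu,\qquad \sum_{k\ge2}b_k^2=\mu,
\qquad\text{where }\mu:=\beta_\sigma-1.
\end{equation}

\paragraph{MLP setup.}
The mean-field Gram dynamics of~\cite{JDB} are
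\begin{equation}\label{eq:dynamics}
G_*^{\ell+1}=\E\,[yy^\top],\qquad
y_i=\frac{\sigma(h_i)-\E\,\sigma(h_i)}{\sqrt{\Var\sigma(h_i)}},\qquad
h\sim N(0,G_*^\ell).
\end{equation}
Their network normalizes its inputs, so $G_*^0$ is a correlation matrix. Hence
every $G_*^\ell$ is a correlation matrix, and $y_i=\psi(h_i)$ at every layer. We
keep this convention until Corollary~\ref{cor:general}, which removes it.

\paragraph{Gram matrices and isometry.}
The isometry of a non-zero positive semi-definite $n\times n$ matrix is
$\Iso(G):=\det(G)^{1/n}/(\frac1n\tr G)$, and $-\log\Iso(G)$ is its \emph{isometry
gap}. For a correlation matrix, $\Iso(G)^n=\det G$.

\begin{definition}[Prediction errors]
If $G$ is the Gram matrix of vectors $v_1,\dots,v_n$, its $i$-th
\emph{prediction error} is
\[
s_i(G):=\dist\bigl(v_i,\spn(v_1,\dots,v_{i-1})\bigr)^2 .
\]
\end{definition}

This depends only on $G$, which determines the norm of every linear combination of
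the $v_j$. Gram--Schmidt orthogonalization gives
$G=L\diag(s_1,\dots,s_n)L^\top$ with $L$ unit lower triangular, and so
\begin{equation}\label{eq:det}
\det G=\prod_{i=1}^n s_i(G).
\end{equation}
For a non-degenerate correlation matrix, each $s_i(G)$ lies in $(0,1]$.

\section{Isometry bias of activations through prediction errors}

This section states and proves the main result, which contains~\eqref{eq:original}.

\begin{theorem}\label{thm:main}
Let $G_*^0$ be a non-degenerate correlation matrix. For every $\ell\ge0$,
\begin{equation}\label{eq:main}
-\log\Iso(G_*^\ell)\le\frac{\Iso(G_*^0)^{-n}-1}{n\,\beta_\sigma^{\ell}}.
\end{equation}
\end{theorem}

\subsection{A potential for each sample}

\begin{definition}
For a non-degenerate correlation matrix $G$, the \emph{potential} of sample $i$ is
the ratio of its explained to its unexplained variance:
\[
\omega_i(G):=\frac{1-s_i(G)}{s_i(G)}\ge0 .
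\]
\end{definition}

In these terms, \eqref{eq:det} reads $\Iso(G)^{-n}=\prod_i(1+\omega_i(G))$. One
layer contracts each of the $n$ potentials.

\begin{theorem}\label{thm:layer}
Let $G$ be a non-degenerate correlation matrix, $h\sim N(0,G)$, $y_j=\psi(h_j)$ and
$G'=\E\,[yy^\top]$. Then $G'$ is a non-degenerate correlation matrix, and
\[
\omega_i(G')\le\omega_i(G)/\beta_\sigma,\qquad i=1,\dots,n.
\]
\end{theorem}

\paragraph{Geometric interpretation.}
Let $\theta_i$ be the angle between sample $i$ and the span of the earlier samples.
The parallelepiped spanned by the batch has successive heights $\sin\theta_i$, and
$\omega_i=\cot^2\theta_i$. Theorem~\ref{thm:layer} says that a layer moves every
one of these angles towards a right angle.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:layer} and induction, $\omega_i^\ell:=\omega_i(G_*^\ell)$ is
well defined and at most $\beta_\sigma^{-\ell}\omega_i^0$. Therefore
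\[
-n\log\Iso(G_*^\ell)=\sum_i\log(1+\omega_i^\ell)
\le\beta_\sigma^{-\ell}\sum_i\omega_i^0
\le\beta_\sigma^{-\ell}\Bigl(\prod_i(1+\omega_i^0)-1\Bigr)
=\beta_\sigma^{-\ell}\bigl(\Iso(G_*^0)^{-n}-1\bigr),
\]
where we used $\log(1+x)\le x$ and then expanded the product.
\end{proof}

\subsection{Conditional expectation and proof of Theorem~\ref{thm:layer}}

We need one classical identity, whose proof follows that of the theorem.

\begin{lemma}[Mehler]\label{lem:mehler}
For $u\in\R$, $r\in[0,1]$ and $z\sim N(0,1)$,
\[
\E\,\He_k\bigl(\sqrt r\,u+\sqrt{1-r}\,z\bigr)=r^{k/2}\,\He_k(u).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
The matrices $G$ and $G'$ are the Gram matrices of the unit vectors $(h_j)$ and
$(y_j)$. Fix $i$, and put $s=s_i(G)$, $r=1-s$ and $s'=s_i(G')$. If $r=0$, the
centered variable $y_i$ is independent of $h_{<i}$, so $s'=1$ and both potentials
vanish.

Otherwise, projecting $h_i$ on the span of $h_{<i}$ gives
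$h_i=\sqrt r\,u+\sqrt s\,z$. Here $u$ and $z$ are standard Gaussians, $u$ is linear
in $h_{<i}$, and $z$ is orthogonal to $h_{<i}$, hence independent of it.
Conditional expectation is continuous on $L^2$, so Lemma~\ref{lem:mehler} applies
to~\eqref{eq:psi} term by term:
\begin{equation}\label{eq:conditional}
m:=\E[\,y_i\mid h_{<i}\,]=\sum_{k\ge1}b_k\,r^{k/2}\,\He_k(u).
\end{equation}
Every linear combination of $y_1,\dots,y_{i-1}$ is a function of $h_{<i}$, and no
such function is closer to $y_i$ than $m$. Thus $s'\ge\E(y_i-m)^2=1-\E\,m^2$, that
is,
\begin{equation}\label{eq:key}
1-s'\le\sum_{k\ge1}b_k^2\,r^k\le(1-\mu)r+\mu r^2=r(1-\mu s).
\end{equation}
Equivalently, $s'\ge s(1+\mu r)>0$. Dividing these two bounds,
\[
\frac{1-s'}{s'}\le\frac rs\cdot\frac{1-\mu s}{1+\mu r}
\le\frac rs\cdot\frac1{1+\mu},
\qquad\text{because }(1+\mu)(1-\mu s)=1+\mu r-\mu^2s .
\]
This is the claimed contraction. Since every $s_i(G')$ is positive, $G'$ is
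non-degenerate by~\eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mehler}]
For $x=\sqrt r\,u+\sqrt{1-r}\,z$ we have
$\E\,e^{tx-t^2/2}=e^{(t\sqrt r)u-(t\sqrt r)^2/2}$. Differentiate $k$ times at
$t=0$ and use~\eqref{eq:generating} on both sides.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and so of~\eqref{eq:original}.

\section{Implications of the proof}

\subsection{Isometry is monotone in depth}

Since all the potentials contract at once, the determinant itself provides a
Lyapunov function.

\begin{corollary}\label{cor:monotone}
In the setting of Theorem~\ref{thm:main}, for every $\ell\ge0$,
\[
\Iso(G_*^{\ell+1})^{-n}-1\le\beta_\sigma^{-1}\bigl(\Iso(G_*^{\ell})^{-n}-1\bigr).
\]
In particular, isometry never decreases, and it increases strictly when
$\beta_\sigma>1$ and $G_*^\ell\ne I_n$.
\end{corollary}

\begin{proof}
The quantity $\prod_i(1+\omega_i)-1$ is the sum of the products
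$\prod_{i\in S}\omega_i$ over non-empty $S\subseteq\{1,\dots,n\}$. By
Theorem~\ref{thm:layer}, a layer divides each such product by at least
$\beta_\sigma^{|S|}\ge\beta_\sigma$.
\end{proof}

\subsection{Inputs need not be normalized}

The bound~\eqref{eq:original} makes sense for any positive definite $G_*^0$, and
it remains true in that generality.

\begin{corollary}\label{cor:general}
Let $G_*^0$ be positive definite, and suppose that the first step
of~\eqref{eq:dynamics} is defined, that is, $0<\Var\sigma(h_i)<\infty$ for all $i$
when $h\sim N(0,G_*^0)$. Then \eqref{eq:main} holds for every $\ell\ge0$ with its
right-hand side doubled. In particular, \eqref{eq:original} holds for every
$\ell\ge0$.
\end{corollary}

\begin{proof}
For $\ell=0$, use $\log x\le x-1$. For $\ell\ge1$, let $\widetilde G$ be the
covariance of the standardized variables $\tilde h_i=h_i/\sqrt{(G_*^0)_{ii}}$. In
the first layer $y_i=\psi_i(\tilde h_i)$, where each $\psi_i$ has mean $0$ and
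variance $1$ under $N(0,1)$. About the variables $y_j$ with $j<i$, the derivation
of~\eqref{eq:key} used only that they are square-integrable functions of $h_{<i}$.
It therefore applies with $\psi_i$ in place of $\psi$, and gives
$s_i(G_*^1)\ge s_i(\widetilde G)$. By~\eqref{eq:det} and the inequality of
arithmetic and geometric means,
\[
\Iso(G_*^1)^n=\det G_*^1\ge\det\widetilde G
=\frac{\det G_*^0}{\prod_i(G_*^0)_{ii}}\ge\Iso(G_*^0)^n .
\]
The last step is the isometry bias of normalization observed
in~\cite[Section~4]{JDB}. Now apply Theorem~\ref{thm:main} to the $\ell-1$ layers
that follow $G_*^1$, and use $\beta_\sigma\le2$.
\end{proof}

\section{Discussion}

The exponential decay of the isometry gap reduces to the single
estimate~\eqref{eq:key} on prediction errors. We close with two remarks on its
scope.

\paragraph{Sharpness of the rate.}
No larger function of the isometry strength can replace $\beta_\sigma$ in
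Theorem~\ref{thm:layer}. Take $n=2$, $G_{12}=\rho\in(0,1)$ and
$\sigma=\sqrt{1-\mu}\,\He_1+\sqrt\mu\,\He_2$. By~\eqref{eq:conditional},
$G'_{12}=(1-\mu)\rho+\mu\rho^2$. Since $\omega_2(G)=\rho^2/(1-\rho^2)$, the ratio
$\omega_2(G')/\omega_2(G)$ tends to $1/\beta_\sigma$ as $\rho\to1$. As $\rho\to0$
it tends to $(2-\beta_\sigma)^2$ instead. So $\beta_\sigma$ is the worst-case
rate, approached near degenerate batches, and convergence near the identity can be
faster.

\paragraph{Finite width.}
Like~\eqref{eq:original}, our results concern the mean-field dynamics. At finite
width the factorization~\eqref{eq:det} still holds, but the prediction errors are
residuals of an empirical least-squares fit over the neurons. Such a fit can
outperform the conditional expectation on its own sample, so a finite-width
version of~\eqref{eq:key} would need a term for overfitting. We do not pursue this
here.

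\begin{thebibliography}{9}

\bibitem{JDB}
A.~Joudaki, H.~Daneshmand and F.~Bach.
On the impact of activation and normalization in obtaining isometric embeddings at
initialization. arXiv:2305.18399, 2023.

\bibitem{DFS}
A.~Daniely, R.~Frostig and Y.~Singer.
Toward deeper understanding of neural networks: the power of initialization and a
dual view on expressivity.
\emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{JH}
A.~Joudaki and T.~Hofmann.
Emergence of globally attracting fixed points in deep neural networks with
nonlinear activations. arXiv:2410.20107, 2024.

\bibitem{AAK}
N.~Agarwal, P.~Awasthi and S.~Kale.
A deep conditioning treatment of neural networks. arXiv:2002.01523, 2020.

\bibitem{GZ}
Z.~Guo and C.-H.~Zhang.
Extreme eigenvalues of nonlinear correlation matrices with applications to
additive models. arXiv:1904.12897, 2019.

\bibitem{Celli}
L.~Celli.
Wide neural networks with general weights: convergence rate and explicit
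dependence on the hyper-parameters. arXiv:2601.21539, 2026.

\bibitem{Yamada}
A.~Yamada.
Oppenheim--Schur's inequality and RKHS. arXiv:2402.16228, 2024.

\bibitem{Mehler}
F.~G.~Mehler.
Ueber die Entwicklung einer Function von beliebig vielen Variablen nach
Laplaceschen Functionen h\"oherer Ordnung.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 66:161--176, 1866.

\bibitem{GN}
C.~W.~J.~Granger and P.~Newbold.
Forecasting transformed series.
\emph{Journal of the Royal Statistical Society, Series B}, 38:189--203, 1976.

\end{thebibliography}

\end{document}
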